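# Triangles and Pentagons: Coherent State Space Models of Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fritz and Lederman represent unawareness by assigning a partition of the state space to each state. A four-state example shows that their symmetry condition of coherence is compatible with imposing the axioms of Dekel, Lipman and Rustichini at a real state. We ask what other examples there are, and answer the question whenever every state coheres and the partition at the real state has finitely many cells with more than one member. The state space may have any cardinality. Each such cell must have exactly three or five members, which carry the reflections of a triangle or a pentagon, and the cells can be linked only acyclically. So in a coherent model, an agent who satisfies the axioms and is aware of just $2^n$ events, for finite $n$, inhabits a space of at most $5n-4$ states. The closure axioms which coherence was designed to validate impose no such bound.

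## 1 Introduction

Fritz and Lederman [7], hereafter "FL", argue that standard state spaces can represent unawareness despite the impossibility theorem of Dekel, Lipman and Rustichini [4], hereafter "DLR". They require DLR's axioms only at a real state, and they model awareness by partitions. To close awareness under knowledge and awareness, they add a condition of *coherence*, adapted from Fritz's development [5] of ideas of Stalnaker [12]: states which an agent cannot distinguish must be related by a symmetry of the model. They show that all of this is consistent with unawareness by exhibiting a model in which the agent fails to distinguish three states.

Why three? Could the agent fail to distinguish two states, or ten, or infinitely many? We show that if the real state has finitely many non-trivial cells, the only other possibility is five. We also determine the agent's knowledge and awareness at every state in those cells. Within this class of models, FL's example is one of only two building blocks.

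We know of no earlier treatment of this question. Fritz [6] proves that a natural axiomatization of the coherent structures of [5] is incomplete, but DLR's axioms play no role there. Holliday [8] obtains a general representation theorem for awareness, using partial states and weakening one of DLR's axioms. The closest mathematical work concerns permutation groups in which every subset has a non-trivial stabilizer. The triangle and the pentagon are familiar examples [2], and the primitive examples have been classified [3, 11]. Our groups need not be finite or transitive, and we do not use that classification. We use instead the fact that the relevant groups of symmetries are indexed by the states they permute.

Section 2 presents the models. Section 3 states the classification and shows that it fails under two natural weakenings of coherence. Section 4 draws consequences for the size of the state space, comparisons between agents, and speculative trade. Section 5 concludes. The main proof is in the appendices.

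## 2 Coherent Partitional Models

### 2.1 Knowledge and Awareness

The definitions in this section are FL's. A *partitional model* $\langle\Omega,R^i,\approx^i\rangle_{i\in I}$ gives each agent $i$ a reflexive and transitive relation $R^i$ on $\Omega$ and, for each state $x$, an equivalence relation $\approx^i_x$ on $\Omega$. We drop the index when only one agent is at issue, and write $P(x)=\{y:Rxy\}$.

The classes of $\approx_x$ are the *cells at $x$*. A cell is *non-trivial* if it has more than one member. A set *splits* another if it contains some but not all of its members. For each event $E\subseteq\Omega$, the operators $K$ and $A$ are interpreted by
$$k(E)=\{x:P(x)\subseteq E\},\qquad a(E)=\{x:E\text{ splits no cell at }x\}.$$
$U$ abbreviates $\neg A$. A formula is *valid in* a state if it is true there under every valuation.

### 2.2 The DLR Axioms

DLR's axioms are the following:

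- Plausibility: $Up\to(\neg Kp\wedge\neg K\neg Kp)$
- *KU*-Introspection: $\neg KUp$
- *AU*-Introspection: $Up\to UUp$

**Lemma 1.** *Let $X$ be the union of the non-trivial cells at $\alpha$. The DLR axioms are valid in $\alpha$ if and only if*

*(a) $x\in P(\alpha)$ and $P(x)=\{x\}$ for all $x\in X$, and*

*(b) whenever $E$ splits a cell at $\alpha$, so does $a(E)$.*

*In that case $\alpha\notin X$.*

*Proof.* Condition (b) restates *AU*-Introspection. If $x\in X$, the agent is unaware of $\{x\}$ at $\alpha$. Plausibility then gives $y\in P(\alpha)$ with $P(y)\subseteq\{x\}$, and $y=x$ by reflexivity.

Conversely, assume (a), and let a cell at $\alpha$ contain $y\in E$ and $z\notin E$. Then $z$ witnesses $\alpha\notin k(E)$, and $y$ witnesses $\alpha\notin k(\Omega\setminus k(E))$. So Plausibility holds. *KU*-Introspection follows: $KUp$ implies $Up$, hence $UUp$, hence $\neg KUp$.

Finally, $\alpha\in X$ would give $X\subseteq P(\alpha)=\{\alpha\}$, which is impossible. ∎

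### 2.3 Coherence

An *automorphism* is a permutation $g$ of $\Omega$ such that, for all agents and states, $R^ixy$ iff $R^i(gx)(gy)$, and $y\approx^i_xz$ iff $gy\approx^i_{gx}gz$. Let $H^i_x$ be the group of automorphisms which map each of $i$'s cells at $x$ to itself. Then
$$gH^i_xg^{-1}=H^i_{gx}$$
for every automorphism $g$.

The state $x$ *coheres* if, for each $i$, the orbits of $H^i_x$ are exactly $i$'s cells at $x$. At such a state, the agent is aware of just the events which $H^i_x$ preserves. A model is *coherent* if all its states cohere. FL observe that $A_ip\to A_iA_jp$ and $A_ip\to A_iK_jp$ are valid in coherent states.

### 2.4 Two Examples

Let $\Omega=\{\alpha\}\cup\mathbb Z_q$, where $q$ is 3 or 5. Put $P(\alpha)=\Omega$, and $P(x)=\{x\}$ for $x\in\mathbb Z_q$. The only non-trivial cell at $\alpha$ is $\mathbb Z_q$. The non-trivial cells at $x\in\mathbb Z_q$ are the pairs $\{y,2x-y\}$ with $y\ne x$. Picturing $\mathbb Z_q$ as a regular polygon, the agent at a vertex confuses each state with its mirror image in the axis through that vertex. For $q=3$ this is FL's example.

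Both models are coherent, since the symmetries of the polygon are automorphisms. The DLR axioms are valid in $\alpha$ by Lemma 1 and the following fact:

> (∗) Every non-empty proper subset of $\mathbb Z_3$ or $\mathbb Z_5$ is preserved by exactly one reflection $y\mapsto 2x-y$.

Indeed, the set or its complement has at most two members, and so has a midpoint. It cannot be preserved by two reflections, since their product is a non-trivial rotation.

## 3 A Classification

### 3.1 Triangles and Pentagons

The examples can be combined. The real state may have several polygons as cells, and the states in one polygon may treat some earlier polygons as undivided cells. Our main result says that, with finitely many non-trivial cells, nothing else can happen.

**Theorem 1.** *Consider a coherent partitional model of any cardinality, an agent, and a state $\alpha$ at which she has finitely many non-trivial cells. Her DLR axioms are valid in $\alpha$ if and only if these cells can be listed as $C_1,\dots,C_m$, with each $C_k$ identified with $\mathbb Z_3$ or $\mathbb Z_5$ and assigned a set $J_k\subseteq\{1,\dots,k-1\}$, so that for all $x\in C_k$:*

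*(i) $x\in P(\alpha)$ and $P(x)=\{x\}$;*

*(ii) the non-trivial cells at $x$ are exactly the pairs $\{y,2x-y\}$ for $y\in C_k\setminus\{x\}$, and the sets $C_j$ for $j\in J_k$.*

*Every choice of $m$, of sizes 3 or 5, and of sets $J_k$ occurs in a finite coherent model.*

*Proof of sufficiency and existence.* Assume (i) and (ii), and let $C_k$ be the first cell which $E$ splits. Then $x\in C_k$ belongs to $a(E)$ just in case the reflection through $x$ preserves $E\cap C_k$. By (∗), $a(E)$ splits $C_k$, so Lemma 1 applies.

For existence, take a single agent and let $\Omega=\{\alpha\}\cup C_1\cup\dots\cup C_m$, with $P(\alpha)=\Omega$ and everything else as prescribed. Any symmetry of one polygon, extended by the identity, is an automorphism. These automorphisms witness coherence at every state. ∎

Necessity is proved in Appendices A and B. The idea is that *AU*-Introspection requires a supply of witnesses: for each event of which the agent is unaware, some state in a non-trivial cell must be aware of it. Adding witnesses creates new events which need witnesses of their own. Coherence makes all the states in a cell alike, and the supply can then meet the demand only in the two cases above.

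The proof uses coherence only at $\alpha$ and in its non-trivial cells, all of which lie in $P(\alpha)$. So the theorem also holds if we assume only that every state the agent considers possible at $\alpha$ coheres.

### 3.2 Weaker Assumptions

One might suspect that the restriction comes from the closure axioms, or from coherence at the real state alone. It comes from neither.

**Theorem 2.** *There are single-agent partitional models in which the DLR axioms are valid in a state $\alpha$ with exactly one non-trivial cell $C$, of each of the following kinds:*

*(a) $C$ has any given cardinality at least 3, and $Ap\to AAp$ and $Ap\to AKp$ are valid in every state;*

*(b) $C$ has any given finite odd cardinality at least 3, and $\alpha$ coheres.*

*Proof.* Let $\Omega=\{\alpha\}\cup C$, with $P(\alpha)=\Omega$ and $P(x)=\{x\}$ for $x\in C$.

For (a), choose a three-element set $T\subseteq C$. At $x\in T$ let the only non-trivial cell be $T\setminus\{x\}$, and at all other states let it be $C$. Suppose $E$ splits $C$. Some state in $T$ is aware of $E$. Some state in $C$ is not: use (∗) if $C=T$, and any state in $C\setminus T$ otherwise. So Lemma 1 applies.

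Awareness of $E$ depends only on $E\cap C$, which equals $k(E)\cap C$. This gives $Ap\to AKp$. If a state outside $T$ is aware of $E$, then $a(E)=\Omega$. If $T=\{x,y,z\}$ and $x\in a(E)$, then $E$ does not separate $y$ from $z$, so $y\in a(E)$ iff $z\in a(E)$. This gives $Ap\to AAp$.

For (b), let $C=\mathbb Z_n$ with $n$ odd, and let the only non-trivial cell at $x\in C$ be $\{x-1,x+1\}$. Rotations witness coherence at $\alpha$. The pairs form a single odd cycle, so an event which splits $C$ splits some but not all of them. Again Lemma 1 applies. ∎

## 4 Consequences

### 4.1 The Size of the State Space

A natural use for a model of unawareness is to describe an agent with few concepts in a rich world. Coherence and the DLR axioms together exclude this.

**Corollary 1.** *Suppose an agent's DLR axioms are valid in a state $\alpha$ of a coherent model, and she is aware of exactly $2^n$ events at $\alpha$, with $n$ finite. Then $|\Omega|\le 5n-4$, and this bound is attained for each $n\ge1$. If there is one agent, $n=2$, and she is unaware of something at $\alpha$, the model is isomorphic to one of the two in section 2.4.*

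*Proof.* There are $n$ cells at $\alpha$, one of which is $\{\alpha\}$ by Lemma 1. Now apply Theorem 1. Its construction with $n-1$ pentagons attains the bound. In the last case, (i) and (ii) determine the model from the size of the one non-trivial cell. ∎

### 4.2 Comparing Agents

Another natural use is to describe one agent who draws some, but not all, of the distinctions within another's cell. This is excluded as well.

**Corollary 2.** *In a coherent model, suppose the DLR axioms for $i$ and $j$ are valid in $\alpha$, and both agents have finitely many non-trivial cells there. Then any non-trivial cell of $i$ at $\alpha$ and any non-trivial cell of $j$ at $\alpha$ are equal or disjoint.*

*Proof.* For $i$'s non-trivial cells at $\alpha$, write $C\to C'$ if $C'$ is a cell of $i$ at the states in $C$. This relation is acyclic by Theorem 1, and it is preserved by automorphisms which fix $\alpha$.

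Let non-trivial cells $C$ of $i$ and $D$ of $j$ share a state $y$. If $D\not\subseteq C$, choose $g\in H^j_\alpha$ with $gy\notin C$. Since $g$ fixes $\alpha$, the set $gC$ is another cell of $i$. We cannot have $C\to gC$, since applying $g$ repeatedly would give a cycle. So each $H^i_x$ with $x\in C$ fixes both $\alpha$ and $gy$, and therefore preserves $D$. These groups together are transitive on $C$, so $C\subseteq D$.

Thus one cell includes the other, say $C\subseteq D$. The images of $C$ under $H^j_\alpha$ partition $D$. As $|D|$ is prime, $C=D$. ∎

### 4.3 Speculative Trade

FL's example of speculative trade has a two-element cell at a state where the DLR axioms are valid, so it is not coherent. Trade is nevertheless possible in a coherent model.

Let $\Omega=\{\alpha,\beta\}\cup\mathbb Z_3$, with the uniform prior. For Alice, put $P(\alpha)=\{\alpha\}\cup\mathbb Z_3$ and $P(\beta)=\{\beta\}\cup\mathbb Z_3$, and let $\mathbb Z_3$ be her only non-trivial cell at these two states. At the other states she is as in section 2.4. Bob always considers all states possible and is aware of everything. The permutations of $\mathbb Z_3$ witness coherence, and both agents' DLR axioms are valid in $\alpha$ and $\beta$.

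Consider a bet on which Alice wins 1 from Bob in $\mathbb Z_3$ and loses 2 otherwise. Conditional on their information, at every state Alice expects to gain at least $1/4$, and Bob expects to gain $1/5$.

## 5 Conclusion

Coherence and the DLR axioms are consistent with unawareness, but when the real state has finitely many non-trivial cells they allow only triangles and pentagons. A modeler who needs other cells can retain the closure axioms without coherence, require coherence only at the real state, or give up one of DLR's axioms, about which FL express independent doubts. We leave open what happens when the real state has infinitely many non-trivial cells.

## Appendix A: Material Supporting Section 3

We work in ZFC and use two classical results.

**Rado's theorem** [10]. Subspaces $V_1,\dots,V_m$ of a finite-dimensional vector space have linearly independent representatives $v_j\in V_j$ if $\dim\sum_{j\in S}V_j\ge|S|$ for every $S\subseteq\{1,\dots,m\}$.

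**Wielandt's theorem** [9, Theorem 2.6]. A minimal normal subgroup of a finite group normalizes every subnormal subgroup.

### A.1 Systems

A *system* consists of a set $X$, a group $\Gamma$ of permutations of $X$, a normal subgroup $G$ of $\Gamma$, and subgroups $H_x\le\Gamma$ for $x\in X$, such that $gH_xg^{-1}=H_{gx}$ for all $g\in\Gamma$. Its *cells* are the orbits of $G$. They are permuted by $\Gamma$.

Write $D_x$ for the set of points moved by $H_x$, and put
$$N_S=\langle H_x:x\in S\rangle,\qquad \sigma(E)=\{x:H_x\text{ preserves }E\}.$$
An element of $\Gamma$ which preserves $S$ normalizes $N_S$. In particular, one which fixes $x$ normalizes $H_x$. The system is *introspective* if $\sigma(E)$ splits a cell whenever $E$ does.

If $L$ is normal in $\Gamma$, the induced groups make the set $X/L$ of $L$-orbits into a system. This is well defined because $H_x$ and $H_{\ell x}$ induce the same group for $\ell\in L$. Taking preimages commutes with $\sigma$, and a set is $G$-invariant iff its preimage is. So quotients of introspective systems are introspective.

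**Lemma 2.** *Let $B$ be a union of cells, at least one of them non-trivial, and let $E\subseteq B$. There is $E'\subseteq B$ which splits a cell and satisfies $\sigma(E')\subseteq\sigma(E)$.*

*Proof.* If $E$ splits a cell, take $E'=E$. Otherwise switch the membership of one point in a non-trivial cell $C\subseteq B$. An element of $\Gamma$ preserving the resulting set $E'$ preserves $C$, the only split cell. So it preserves $E'\cup C$ and $E'\setminus C$, one of which is $E$. ∎

A set $T\subseteq X$, not necessarily a cell, is a *polygon* if it can be identified with $\mathbb Z_3$ or $\mathbb Z_5$ so that $\{y,2x-y\}$ is an orbit of $H_x$ for all $x,y\in T$. Then $x$ is the only point of $T$ fixed by $H_x$.

**Lemma 3.** *Let $T$ be a polygon. Then $N_T$ is transitive on $T$. If $N_T$ preserves a non-empty set $S$ and fixes none of its points, then each $H_x$ with $x\in T$ moves at least two points of $S$, and each point of $S$ is fixed by $H_x$ for at most one $x\in T$.*

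*Proof.* For distinct $x,x'\in T$, the group $\langle H_x,H_{x'}\rangle$ takes each $y\in T$ to $y+2(x'-x)$, so it is transitive on $T$. It therefore contains every $H_z$ with $z\in T$, and equals $N_T$. This proves the first and last claims. The groups $H_x$ with $x\in T$ are conjugate in $N_T$, so if one fixed $S$ pointwise, $N_T$ would too. This proves the remaining claim. ∎

### A.2 The Transitive Case

The next lemma is the source of the numbers three and five. Its proof compares constraints with degrees of freedom, in the manner of Tarsi's lemma [1], and uses an uncrossing argument of the kind familiar from the connectivity of transitive graphs [13].

**Lemma 4.** *Let $Q$ be a finite orbit of $N_Q$ with $n\ge2$ points. If every subset of $Q$ is preserved by $H_x$ for some $x\in Q$, then $Q$ is a polygon.*

*Proof.* Restrict the groups $H_x$ for $x\in Q$, and the sets $D_x$, to $Q$. Identify subsets of $Q$ with vectors in $\mathbb F_2^Q$, with the usual scalar product, and points with basis vectors.

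Let $V_x$ be spanned by the vectors $y+hy$ for $y\in Q$ and $h\in H_x$. Then $H_x$ preserves $E$ iff $E$ is orthogonal to $V_x$. For $S\subseteq Q$, the space $V_S=\sum_{x\in S}V_x$ consists of the sets which meet each $N_S$-orbit in an even number of points. In particular, $\dim V_Q=n-1$.

By transitivity, $r=\dim V_x\ge1$ and $d=|D_x|$ do not depend on $x$. Since $r$ is $d$ minus the number of non-trivial $H_x$-orbits, $d\le2r$. By hypothesis, $n$ subspaces of size $2^{n-r}$ cover $\mathbb F_2^Q$. They share the zero vector, so
$$n>2^r.\tag{1}$$

Suppose $r=1$. Each $H_x$ is generated by a transposition, so the transitive group $N_Q$ is the full symmetric group. By conjugation every transposition occurs, whence $\binom n2\le n$. By (1), $n=3$. As $H_x$ is normalized by the stabilizer of $x$, it exchanges the other two points, and $Q$ is a polygon.

From now on let $r\ge2$. Put $\delta(S)=|S|-\dim V_S$, so that
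$$\delta(S\cap S')+\delta(S\cup S')\ge\delta(S)+\delta(S').\tag{2}$$

*Step 1: $\delta(S)\le0$ for $S\ne Q$, and the spaces $V_x$ are distinct.*

By (2), the sets maximizing $\delta$ are closed under intersection. The smallest is $N_Q$-invariant. It is non-empty because $\delta(Q)=1>\delta(\emptyset)$. So it is $Q$, which proves the inequality.

Fix $x$. Rado's theorem now gives independent vectors $v_y\in V_y$ for $y\ne x$. Choose $E$ with $E\cdot v_y=1$ for all these $y$. No such $H_y$ preserves $E$, so $H_x$ does. Hence $V_x\ne V_y$.

*Step 2: $\delta(S)\le-1$ if $1\le|S|\le n-2$.*

Take a counterexample $S$ of least size, so that $\delta(S)=0$. By (2), Step 1 and minimality, two distinct images of $S$ under $N_Q$ are either disjoint or have union $Q$.

If $|S|\le n/2$, distinct images are therefore disjoint. By transitivity, some $H_z$ contains an $h$ with $hS\ne S$. The vectors $y+hy$ for $y\in S$ are then independent, so
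$$r\ge|S|=\dim V_S\ge r.$$
Thus $|S|=r\ge2$ and $V_x=V_S$ for all $x\in S$, contradicting Step 1.

If $|S|>n/2$, distinct images have union $Q$, so the images of $Q\setminus S$ partition $Q$ into blocks. Also $S=\{z:V_z\subseteq V_S\}$, since any further such $z$ would give a proper subset $S\cup\{z\}$ with $\delta=1$. The group $N_S$ preserves $V_S$, so it preserves $S$ and the block $Q\setminus S$. By conjugation, each $H_x$ preserves every block not containing $x$. It must then preserve the remaining block too. This contradicts transitivity.

*Step 3: $V_x\cap V_y=0$ for $x\ne y$.*

Suppose $v\neq0$ lies in both. By Step 2, Rado's theorem applies to the line spanned by $v$ together with the spaces $V_z$ for $z\ne x,y$. A set having scalar product 1 with all the representatives is preserved by none of the $n$ groups, a contradiction.

*Step 4: if $x\ne y$ and $D_x$ meets $D_y$, then $y\in D_x$ and $|D_x\cap D_y|\le d-1$.*

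Let $u$ be moved by $h\in H_x$ and by $g\in H_y$. If $H_x$ fixes $y$, then $hV_y=V_y$, so
$$(u+hu)+(gu+hgu)=(u+gu)+h(u+gu)\in V_x\cap V_y.$$
This vector is zero by Step 3, so $\{u,gu\}=\{hu,hgu\}$, and hence $hu=gu$. But then $u+hu$ is a non-zero member of $V_x\cap V_y$. So $y\in D_x$.

If $D_x=D_y$, the space $V_x\oplus V_y$, of dimension $2r\ge d$, would lie in the space of even subsets of $D_x$, of dimension $d-1$. So $D_x\neq D_y$, which gives the bound.

*Step 5: counting.*

By transitivity and double counting, each point lies in $D_y$ for exactly $d$ indices $y$. Hence
$$\sum_{y\ne x}|D_x\cap D_y|=d(d-1).$$
By Step 4, only indices $y\in D_x$ contribute, and each contributes at most $d-1$. It follows that $x\notin D_x$ for every $x$, and that $|D_x\cap D_y|=d-1$ for all $y\in D_x$. For such $y$, Step 4 also gives $x\in D_y$, so
$$D_y\cup\{y\}=D_x\cup\{x\}.$$
Call this set $F$. It is the union of the sets $D_y$ with $y\in F$. By Step 4, no $D_z$ with $z\notin F$ meets it. So $F$ is $N_Q$-invariant, and $F=Q$.

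Thus $2^r<n=d+1\le2r+1$, which forces $r=2$ and $n=5$. Each $H_x$ fixes $x$ and has two orbits of size two. By Step 3, the ten pairs so obtained are distinct.

Being transitive on five points, $N_Q$ contains a 5-cycle. Label $Q$ by $\mathbb Z_5$ so that this cycle is $y\mapsto y+1$. The two pairs belonging to $H_0$ cannot be translates of each other, so they are $\{1,4\}$ and $\{2,3\}$. Translating shows that $Q$ is a polygon. ∎

### A.3 Cells Which Are Polygons

Consider a system with finitely many non-trivial cells. Let $\mathcal W$ be the set of cells which are singletons or polygons, and let $B$ be the union of the other cells. Both are $\Gamma$-invariant.

A polygon $T\in\mathcal W$ is *inner* if $N_T$ preserves every member of $\mathcal W$, and *outer* otherwise. The groups $H_x$ for $x\in T$ are conjugate under $G$, which preserves every cell. So each of them induces the same group on $\mathcal W$ as $N_T$ does.

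For distinct inner polygons, write $T\to T'$ if $N_T$ moves a point of $T'$. Since $G$ normalizes $N_T$ and is transitive on $T'$, the group $N_T$ then fixes no point of $T'$.

**Lemma 5.** *For every $E_0\subseteq B$ there is $E$ with $E\cap B=E_0$ such that $\sigma(E)$ splits no member of $\mathcal W$. If there is an outer polygon, or $\to$ has a cycle, $E$ can also be chosen to split a cell.*

*Proof.* Consider labellings of $\mathcal W$ which give outer polygons labels in $\{0,1,2,3\}$ and all other members labels in $\{0,1\}$. Choose one which is preserved by $N_T$ for as few outer $T$ as possible. We claim that it is preserved for none.

Suppose $T$ is outer and $N_T$ preserves the labelling. Let $N_T$ move exactly $t$ outer polygons. By a *change* we mean a change in the label of one member $C$ of $\mathcal W$ moved by $N_T$. There are at least $\max(3t,1)$ changes, and each destroys invariance under $N_T$. By minimality, each must create invariance under some $N_{T'}$, with $T'$ outer, which did not preserve the original labelling.

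In that case the orbit of $C$ is the only $N_{T'}$-orbit on which the original labelling is not constant. All its other members have one label, different from that of $C$. So a given $T'$ accounts for at most two changes. Moreover, $N_T$ must move $T'$. Otherwise an $h\in N_T$ with $hC\ne C$ would normalize $N_{T'}$ and preserve the exceptional orbit, making $hC$ a second member of it with the label of $C$. Thus at most $2t$ changes are accounted for. This contradiction proves the claim.

If there are outer polygons, permute the four labels on them so that one has label 1. The claim is unaffected.

Now begin with $E_0$. From each outer polygon add as many points as its label specifies. Add each other member of $\mathcal W$ in full if its label is 1. To *treat* an inner polygon at $x$ is to switch the membership of its point $x$. Each inner polygon will be treated at most once.

If there is a cycle, choose one, $T_1\to\dots\to T_l\to T_1$, without repetitions. Choose points $x_j\in T_j$ such that $H_{x_j}$ moves $x_{j+1}$, with indices modulo $l$. Lemma 3 makes this possible. Start with any $x_1$ and choose $x_l,\dots,x_3$ in turn. Of the two or more points of $T_2$ moved by $H_{x_1}$, at most one is unsuitable as $x_2$. Treat each $T_j$ at $x_j$.

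Next, as long as some untreated inner polygon contains an $x$ such that $H_x$ does not preserve the current set, treat it at $x$. Such an $H_x$ preserves $B$ and each member of $\mathcal W$. Its failure to preserve the current set therefore occurs within $B$, an outer polygon, or a polygon already treated, and none of these is altered later. Let $E$ be the final set.

Each untreated inner polygon is included in $\sigma(E)$. If $T$ was treated at $x$, then $x\notin\sigma(E)$ by construction. For the other $z\in T$, the group $H_z$ moves $x$ within $T$, so $z\notin\sigma(E)$. Finally, the labels can be recovered from $E$, by counting on outer polygons and by majority on the other members of $\mathcal W$. So any element of $\Gamma$ preserving $E$ preserves the labelling, and each outer polygon is disjoint from $\sigma(E)$.

For the last assertion, $E$ splits every outer polygon with label 1 and every treated polygon. ∎

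### A.4 Finite Systems

**Lemma 6.** *In a finite introspective system, every non-trivial cell is a polygon.*

*Proof.* Take a counterexample with $|X|$ least, so that the set $B$ of section A.3 is non-empty. Let $L\le G$ be a minimal normal subgroup of $\Gamma$. The system $X/L$ is smaller, so for each cell $C$, its image $C/L$ is a singleton or a polygon.

Call a cell *idle* if $H_x$ is the same for all its points. No set $\sigma(E)$ splits an idle cell. We construct $E_0\subseteq B$ such that $\sigma(E_0)$ misses every non-idle cell in $B$. It suffices to work separately on disjoint sets which cover these cells, each preserved by the groups of its own points.

*Cells whose image is a polygon.* Let $C\subseteq B$ be such a cell. Its $L$-orbits have equal size, and this size is at least two, since $C$ is not itself a polygon. Put one point from one $L$-orbit and two points from another into $E_0$, and no other points of $C$. For $x\in C$, the group $H_x$ preserves $C$ and fixes only one member of $C/L$. So it moves one of the two chosen orbits to an orbit with a different number of chosen points.

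*Cells whose image is a singleton.* Let $B'$ be the union of the non-idle cells in $B$ which are single $L$-orbits. This set is $\Gamma$-invariant. For $x\in B'$ define
$$Q_0=\Gamma x,\qquad Q_{k+1}=N_{Q_k}x.$$
These sets decrease to a limit $Q(x)$, which is an orbit of $N_{Q(x)}$. Every point of $Q(x)$ gives the same sequence. So the sets $Q(x)$ form a partition of $B'$, which $\Gamma$ permutes.

Fix $Q=Q(x)$. The group $N_{Q_0}$ is normal in $\Gamma$, and each $N_{Q_{k+1}}$ is normal in $N_{Q_k}$. By Wielandt's theorem, $L$ normalizes $N_Q$. If $Q=\{x\}$, this would make the cell $Lx$ idle. So $|Q|\ge2$.

If $Q$ is not a polygon, Lemma 4 supplies a subset of $Q$ preserved by no $H_y$ with $y\in Q$. Take it as $E_0\cap Q$.

Suppose $Q$ is a polygon. If $L$ preserved $Q$, its orbits there would be permuted transitively by $N_Q$, and would all have size $|Lx|>1$. As $|Q|$ is prime, the cell $Lx$ would be the polygon $Q$, contrary to $Lx\subseteq B$. So the distinct images of $Q$ under $L$ are polygons $T_0,\dots,T_l$ with $l\ge1$. They all satisfy $N_{T_j}=N_Q$, and we deal with them together.

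Choose $x_0\in T_0$. For each $j>0$, Lemma 3 supplies $x_j\in T_j$ such that $H_{x_0}$ moves $x_j$ and $H_{x_j}$ moves $x_0$. Put $E_0\cap T_j=\{x_j\}$ for all $j$. For $z\in T_j$, the group $H_z$ preserves each of $T_0,\dots,T_l$, so it can preserve $E_0$ only by fixing all the chosen points. Fixing $x_j$ requires $z=x_j$, and then $H_z$ moves another chosen point.

This completes the construction. By Lemma 2 we may assume that $E_0$ splits a cell. Extend it to $E$ by Lemma 5. Since $B$ is $\Gamma$-invariant, $\sigma(E)\subseteq\sigma(E_0)$. So $\sigma(E)$ splits no cell in $B$ and none in $\mathcal W$, although $E$ splits a cell. This contradicts introspection. ∎

### A.5 Infinite Systems

**Lemma 7.** *An introspective system with finitely many cells is finite.*

*Proof.* Call $x$ *active* if $H_x\ne1$. We argue by induction on the finite number of $\Gamma$-orbits of active points. If there are none, $\sigma(E)=X$ for all $E$, so all cells are singletons.

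Otherwise let $\kappa$ be the least cardinality of $D_x$ for active $x$, and let $O$ be a $\Gamma$-orbit on which it is attained. The group $N_O$ is normal in $\Gamma$, and $X/N_O$ has fewer active orbits. By induction, $N_O$ has finitely many orbits on $X$.

*Case 1: $\kappa$ is finite.* It suffices to show that each $N_O$-orbit is finite. Join two distinct points if they share an $H_x$-orbit for some $x\in O$. The group $\Gamma$ acts by automorphisms on this graph, whose components are the $N_O$-orbits.

Suppose $u$ lies in an infinite component. Finitely many groups $H_x$ with $x\in O$ generate a group $N$ with $|Nu|>\kappa$. This group moves only finitely many points. If it fixes $z\in O$, it preserves $D_z$, and so $u\notin D_z$. Hence $u$ has finite degree.

By König's lemma, the component contains a path $u_0,u_1,\dots$ in which $u_j$ has distance $j$ from $u_0$. Some element of some $H_x$, with $x\in O$, takes $u_0$ to $u_1$. It fixes $u_j$ for all large $j$. It therefore fails to preserve distance, a contradiction.

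*Case 2: $\kappa$ is infinite.* We construct $E$ such that $\sigma(E)$ contains no active point. As $X$ is infinite, it has a non-trivial cell, so by Lemma 2 we may take $E$ to split a cell. But $\sigma(E)$ is then the set of inactive points, which splits no cell. So this case cannot occur.

Let $X'$ be the union of the $N_O$-orbits of size at least $\kappa$. It is $\Gamma$-invariant, and its complement has size less than $\kappa$. An *$x$-pair* is a two-element subset of $X'$ included in an $H_x$-orbit. For each active $x$ there are $\kappa$ pairwise disjoint $x$-pairs.

Write $\Lambda_Y=N_{Y\cap O}$. Call $Y\subseteq X$ *closed* if:

1. $D_x\subseteq Y$ for all $x\in Y\cap O$;
2. for each active $x\in Y$, there are $\kappa$ pairwise disjoint $x$-pairs in $Y$;
3. $|\Lambda_Yu|\ge\kappa$ for each $u\in Y\cap X'$.

Unions of closed sets are closed. Each point lies in a closed set of size at most $\kappa$, obtained by adding the required witnesses in countably many rounds. If $Y$ is closed, $\Lambda_Y$ moves only points of $Y$.

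Consider pairs $(Z,F)$, with $Z$ closed and $F\subseteq Z$, such that every $E$ with $E\cap Z=F$ has these properties:

- (A) For each active $x\in Z$, $E$ splits an $x$-pair.
- (B) If a two-element subset of $X'$ meets $Z$, then $E$ splits one of its images under $\Lambda_Z$.

Order these pairs by extension, so that $(Z',F')$ extends $(Z,F)$ if $Z\subseteq Z'$ and $F'\cap Z=F$. The pair $(\emptyset,\emptyset)$ qualifies, as do unions of chains. By Zorn's lemma there is a maximal pair. It suffices to show that its first component is $X$.

Suppose not, and take a closed $Y\not\subseteq Z$ of size at most $\kappa$. Consider the following families of pairs, of which there are at most $\kappa$:

- for each active $x\in Y\setminus Z$, the family of all $x$-pairs;
- for distinct $u,v\in(Y\cap X')\setminus Z$, the family of images of $\{u,v\}$ under $\Lambda_{Y\cup Z}$.

Each family is $\Lambda_Z$-invariant. For the first kind, this is because $\Lambda_Z$ fixes $x$. So if a family has a member meeting $Z$, (B) already guarantees that one of its members is split.

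Every other family has $\kappa$ pairwise disjoint members inside $Y\setminus Z$. For the first kind this follows from condition 2. For the second, consider the ordered pairs $(gu,gv)$ with $g\in\Lambda_Y$, all of which lie in $Y$. If the claim fails, the union $S$ of a maximal disjoint subfamily has size less than $\kappa$ and meets all these pairs. By condition 3, some $gu$ lies outside $S$, and so is the first coordinate of at most $|S|$ pairs. By transitivity, the same bound holds for every first coordinate. It holds likewise for every second coordinate. There are thus at most $2|S|^2<\kappa$ pairs, contradicting condition 3.

By a recursion of length at most $\kappa$, choose pairwise disjoint members of these remaining families, one from each, inside $Y\setminus Z$. Add exactly one point of each chosen pair to $F$, obtaining $F'$. Any $E$ with $E\cap(Y\cup Z)=F'$ splits a member of every family.

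This gives (A) for $Y\cup Z$. It also gives (B), except possibly for pairs $\{u,v\}$ with $u\in Y\setminus Z$ and $v\notin Y\cup Z$. For such a pair, choose $u'\ne u$ in $\Lambda_Yu$. By the cases already covered, $E$ splits an image of $\{u,u'\}$, so it splits the orbit $\Lambda_{Y\cup Z}u$. Since $\Lambda_{Y\cup Z}$ fixes $v$, it follows that $E$ splits an image of $\{u,v\}$. So $(Y\cup Z,F')$ contradicts maximality. ∎

## Appendix B: Proof of Theorem 1

It remains to prove necessity. Assume that the DLR axioms are valid in $\alpha$, and let $X$ be the union of the non-trivial cells at $\alpha$. We may assume $X\ne\emptyset$. Lemma 1 gives (i), and $\alpha\notin X$. Let $\Gamma$ be the group of automorphisms fixing $\alpha$. Then $G=H_\alpha$ is a normal subgroup of $\Gamma$, whose orbits are the cells at $\alpha$.

We first show that the non-trivial cells are polygons. Let $S$ be the set of $x\in X$ such that $H_x$ moves $\alpha$. It is $\Gamma$-invariant. Form a system on $X$ by restricting $\Gamma$, $G$ and the groups $H_x$ for $x\in X\setminus S$, and assigning the trivial group to the points of $S$.

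No automorphism takes $\alpha$ into $X$, since $|P(\alpha)|>1$ while $|P(x)|=1$ for $x\in X$. So by coherence, for all $E\subseteq X$,
$$a(E\cup\{\alpha\})\cap X=\sigma(E)\setminus S.$$
If $E$ splits a cell, so does the left side, by Lemma 1. As $S$ is a union of cells, $\sigma(E)$ splits a cell too. The system is therefore introspective. By Lemmas 7 and 6, all its cells are polygons. In particular, none of its points has the trivial group, so $S=\emptyset$.

We can now form a second system on all of $\Omega$. Use $\Gamma$, $G$ and the groups $H_x$ for $x\in X$, and assign the trivial group to the other states. This system is introspective by Lemma 1. It has finitely many non-trivial cells, all of them polygons. By Lemma 5, they are all inner and $\to$ is acyclic. So each $H_x$ with $x\in X$ preserves every cell at $\alpha$, and in particular fixes every state outside $X$.

List the polygons as $C_1,\dots,C_m$ so that $C_k\to C_j$ implies $j<k$, and put $J_k=\{j:C_k\to C_j\}$. Let $x\in C_k$. On $C_k$, the orbits of $H_x$ are the sets $\{y,2x-y\}$. If $j\ne k$ and $j\notin J_k$, then $H_x$ fixes $C_j$ pointwise.

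If $j\in J_k$, then $H_x$ moves a point of $C_j$ by Lemma 3. By acyclicity, $N_{C_j}$ fixes $x$. It therefore normalizes $H_x$ and permutes the $H_x$-orbits on $C_j$ transitively. These orbits have a common size greater than one, and $|C_j|$ is prime. So $C_j$ is a single orbit.

Since $x$ coheres, the orbits of $H_x$ are the cells at $x$. This proves (ii). ∎
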